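\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\conv}{conv}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ch}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust Learning via SQs without Exact Noise Rates}
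\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AGM20} showed that every SQ learnable class can be learned to error $\opt+\epsilon$ under instance-dependent label noise of polynomially bounded magnitude, provided that each example comes with its exact flipping probability. We determine how far this oracle can be weakened. For any kind of side information, possibly chosen by an adversary, SQ learnability is preserved for all classes if and only if that information allows one to test whether a constant classifier is optimal. When this condition fails, the value of a linear program, which we call the defect, bounds from below the excess error of efficient SQ algorithms for linear threshold functions. We attain this bound in polynomial time, under every marginal distribution, whenever the noise is at most $1/3$. We also attain it at every noise level when each example is labeled by $k$ independent experts. For arbitrary flipping probabilities in $[0,1/2]$ the optimal excess error is then $(0.439\ldots+o(1))/k^2$, whereas the majority vote of the experts can lose $\Theta(1/\sqrt k)$. A single bit saying whether two further experts agree lowers the optimal excess error from $1/2$ to $(2\sqrt3-3)/9\approx0.052$.
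\end{abstract}

\section{Introduction}

A learning algorithm written with statistical queries (SQs) tolerates random classification noise \citep{Kea98}. This guarantee is lost when the flipping probability $\eta(\x)$ varies with the example. Even for linear threshold functions (LTFs) and $\eta(\x)\le\gamma<1/2$, the Massart condition, no efficient SQ algorithm reaches the optimal error \citep{CKMY20}. \citet{AGM20} recovered the guarantee with an extended oracle that reveals $\eta(\x)$ along with each noisy example. With that oracle, every SQ learnable class is learnable to error $\opt+\epsilon$ in time polynomial in the dimension, in $1/\epsilon$, and in the \emph{magnitude} $1/\E[1-2\eta(\x)]$ of the noise.

Exact rates are a strong requirement. One motivation given for the extended oracle is that the rate shows up in the disagreement among experts, but a small panel reveals only a few random bits about it. A reported confidence, in turn, may be rounded or biased. We ask which information about the noise is really needed, and what can be achieved with less. The following definition covers all of these situations.

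\begin{definition}[Feedback oracle]\label{def:model}
Let $\Z$ be a set of \emph{reports}, each of which contains a label $y\in\{\pm1\}$. A \emph{feedback model} $\F$ consists of two nonempty sets $\F_{+1},\F_{-1}$ of distributions on $\Z$ such that $\Pr_P[y\ne b]\le1/2$ for every $P\in\F_b$. An \emph{instance} consists of a target $f:\mathcal X\to\{\pm1\}$, a marginal $\D_\x$, and an arbitrary unknown choice of $P_\x\in\F_{f(\x)}$ for each $\x$. The oracle returns $(\x,z)$ with $\x\sim\D_\x$ and $z\sim P_\x$. We write $\D$ for the law of $(\x,z)$ and $\eta(\x)=\Pr_{P_\x}[y\ne f(\x)]$.
\end{definition}

The report is $y$ in the Massart model and $(y,\eta(\x))$ for the extended oracle. In a \emph{$k$-panel} it consists of $k$ labels, each flipped independently with probability $\eta(\x)$. We also consider the report made of $y$ and $j$ \emph{agreement bits}, each of which is the product of two further independent labels. Agreement bits say nothing about $f(\x)$ and can be generated from $\eta(\x)$, so this oracle is weaker than the extended one.

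\subsection{Related Work}

The closest work is that of \citet{AGM20}, which builds on the observation of \citet{CKMY20} that noisy correlations are noiseless correlations under a reweighted marginal. For a known corruption that does not depend on the instance, one can use unbiased estimators \citep{vRW18}, and \citet{FKKT21} simulate SQs from coarse labels. \citet{WNR20} study statistical learnability under unknown instance-dependent transitions, and \citet{BHNLS21} use confidence scores in practical training methods. Repeated labels have been used to estimate the Bayes error \citep{UIS25} and the moments of the label probability \citep{AGGPW25}. In the crowdsourcing model of \citet{ABHM17} the learner chooses which examples receive more labels, whereas our learner is passive.

Without side information, LTFs can be learned to error $\gamma+\epsilon$ under every marginal \citep{DGT19,CKMY20,DKT21,CKST24}. \citet{NT22}, sharpening \citet{DK22}, proved that efficient SQ algorithms cannot do better even if $\opt$ is close to $0$. So the optimal excess error is $\gamma$, and nothing is achievable for $\gamma=1/2$ unless the marginal is restricted, as in \citet{DKKTZ22}. This is the case $k=1$ of Theorem~\ref{thm:intro3} below. We are not aware of earlier matching bounds for any $k\ge2$.

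\subsection{Our Contributions}

Our first result replaces the extended oracle with a necessary and sufficient condition.

\begin{theorem}[Informal; see Theorems~\ref{thm:reduction} and~\ref{thm:char}]\label{thm:intro1}
For every feedback model, the following are equivalent.
\begin{itemize}
\item Every SQ learnable class can be learned to error $\opt+\epsilon$ with polynomially many SQs of inverse polynomial tolerance.
\item Conjunctions and disjunctions can be learned in this way.
\item From $\poly(1/\epsilon)$ reports one can test whether a constant classifier equals the target or has excess error at least $\epsilon$.
\end{itemize}
\end{theorem}

The positive direction is a polynomial time reduction. It uses two functions of the report, which we call a \emph{witness}, and it contains the theorem of \citet{AGM20} as a special case. It also covers reports that estimate the rate with an unknown bias. Under Massart noise, for example, $O(\log(d/\epsilon))$ agreement bits suffice for every SQ learnable class (Corollary~\ref{cor:bits}).

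When the optimal error is out of reach, we ask how close one can get. The best quality of a witness is the value $\Delta(\F)$ of a linear program, the \emph{defect} of the model.

\begin{theorem}[Informal; see Theorem~\ref{thm:threshold}]\label{thm:intro2}
In every feedback model, no efficient SQ algorithm learns LTFs to a fixed excess error below $\Delta(\F)$. If the flipping probabilities are at most $1/3$, then error $\opt+\Delta(\F)+\epsilon$ is attainable under every marginal, in polynomial time for each fixed $\epsilon$.
\end{theorem}

For panels we compute the defect and remove the restriction on the noise. Let $\ch_k$ be the Chebyshev polynomial of degree $k$, and for $\gamma\in(0,1/2]$ put
\begin{equation}\label{eq:Dk}
\Delta_k(\gamma)=\max_{1-2\gamma\le t\le1}\ \frac{2t}{1+\ch_k\big((t+1-\gamma)/\gamma\big)}.
\end{equation}

\begin{theorem}[Informal; see Theorem~\ref{thm:panel}]\label{thm:intro3}
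With a $k$-panel and $\eta(\x)\le\gamma\le1/2$, LTFs can be learned under every marginal to error $\opt+\Delta_k(\gamma)+\epsilon$ in time $\poly(d,2^k,1/\epsilon)$. For fixed $k$, no efficient SQ algorithm improves on $\Delta_k(\gamma)$. The same holds for one label and $j$ agreement bits, with $k=2j+1$.
\end{theorem}

For instance, $\Delta_1(\gamma)=\gamma$, $\Delta_2(\gamma)=\gamma^2/(4-4\gamma)$, and $\Delta_k(1/2)=\Theta(1/k^2)$. Hence $\Theta(1/\sqrt\epsilon)$ labels per example are necessary and sufficient for excess error $\epsilon$ under arbitrary noise. Cleaning the labels by majority vote takes $\Theta(1/\epsilon^2)$.

All of our lower bounds concern SQ algorithms. Running times count an arithmetic operation or an evaluation of the witness as one step. The witnesses in our examples are explicit.

\section{Preliminaries}

The domain is $\mathcal X\subseteq\mathbb R^d$. We take $\Z$ to be countable. This is used only in Lemma~\ref{lem:dual}, so the algorithms also accept real-valued reports. For a signed measure $P$ on $\Z$ we write $P[u]=\sum_zP(z)u(z)$ and $\|P\|_1=\sum_z|P(z)|$. The set of finite mixtures of members of $\F_b$ is $\conv\F_b$. For $P\in\conv\F_b$ let $\beta(P)=b\,P[y]\in[0,1]$, and let $\beta(\x)=\beta(P_\x)=1-2\eta(\x)$. With $\err(h)=\Pr_\D[h(\x)\ne y]$ and $\opt=\err(f)$, the excess error is
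\[
\exc(h)=\err(h)-\opt=\E\big[\beta(\x)\one\{h(\x)\ne f(\x)\}\big].
\]
A distribution on $\{\pm1\}^m$ is \emph{$K$-wise uniform} if any $K$ of its coordinates are jointly uniform.

\subsection{Statistical Query Learning}

A noiseless SQ of tolerance $\tau\in(0,1]$ returns $\E[\psi(\x,f(\x))]$ to within $\tau$, for a given $[-1,1]$-valued $\psi$. As in \citet{AGM20}, a class is \emph{SQ learnable} if some algorithm, for every target in the class and every marginal, finds $h$ with $\Pr[h\ne f]\le\epsilon$ using $\poly(d/\epsilon)$ such queries of tolerance $1/\poly(d/\epsilon)$. In statements about time, this algorithm runs in polynomial time. An SQ to the feedback oracle returns $\E_\D[\Phi(\x,z)]$ to within $\tau$, for a $[-1,1]$-valued $\Phi$. By Hoeffding's inequality it can be answered from $O(\log(1/\delta)/\tau^2)$ examples with probability $1-\delta$. In the lower bounds, algorithms may be randomized and must succeed with probability $2/3$.

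\subsection{Useful Tools}

For LTFs without a margin we use the algorithmic Forster transform.

\begin{theorem}[\citealp{DKT21}, Theorem 1.4]\label{thm:forster}
Given $n$ nonzero points of $\mathbb Z^d$ of bit complexity $L$, one can compute in time $\poly(n,d,L)$ a nonzero subspace $V$ containing at least a $\dim(V)/d$ fraction of them, and an invertible map $A:V\to V$, with the following property. For $\tilde\x=A\x/\|A\x\|$, the average of $\tilde\x\tilde\x^\top$ over the points in $V$ is at least $I_V/(2\dim V)$.
\end{theorem}

\section{Defect of the Feedback}

This section introduces the parameter that governs both our algorithms and our lower bounds.

\begin{definition}\label{def:witness}
Let $0\le\alpha\le1\le B$. An \emph{$(\alpha,B)$-witness} is a pair of functions $u_{+1},u_{-1}:\Z\to[-B,B]$ such that, for both signs $b$,
\[
0\le P[u_b]\le\alpha\quad\text{for }P\in\F_{-b},\qquad\qquad P[u_b]\ge\beta(P)\quad\text{for }P\in\F_b.
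\]
It is \emph{separating} if also $P[u_b]\ge\alpha$ for $P\in\F_b$. The \emph{defect} $\Delta(\F)$ is the infimum of the $\alpha$ for which an $(\alpha,B)$-witness exists with some finite $B$.
\end{definition}

Thus the mean of $u_b$ bounds the cost of predicting $-b$, and is at most $\alpha$ where that prediction is right.

\paragraph{Examples.} If $\eta\le\gamma$ throughout, then $u_b=\one\{y=b\}$ is a separating $(\gamma,1)$-witness. If the report contains $g\in[0,1]$ with conditional mean $\eta(\x)$, as it does for the extended oracle, then $u_b=(1-2g+by)/2$ is a $(0,1)$-witness.

For a biased report, let $\theta=\ln\frac{1-\eta(\x)}{\eta(\x)}$, so that $\beta(\x)=\tanh(\theta/2)$. Suppose we see $r=\theta+\xi\in[-R,R]$, where given $\x$ the error $\xi$ is symmetric and independent of $y$. Its law is unknown and may depend on $\x$. The function $u_b=\sinh(r/2)+by\cosh(r/2)$ has conditional mean $(1+bf(\x))\sinh(\theta/2)\E[\cosh(\xi/2)\mid\x]$, so it gives a $(0,e^{R/2})$-witness.

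\medskip
The obstruction to a witness is a mixture of the two classes that looks like a single class.

\begin{definition}\label{def:confusion}
An \emph{$(\alpha,\kappa)$-confusion} consists of a sign $b$, a number $p\in[0,1]$, and distributions $N\in\conv\F_b$ and $P,P'\in\conv\F_{-b}$ with
\[
p\,\beta(N)\ge\alpha\qquad\text{and}\qquad\|pN+(1-p)P-P'\|_1\le\kappa .
\]
\end{definition}

The next lemma is a one-sided form of the familiar duality between linear estimators and indistinguishable mixtures; compare \citet{DL91}.

\begin{lemma}\label{lem:dual}
Let $\alpha,\kappa\in(0,1]$. If $\F$ has no $(\alpha,\kappa)$-confusion, then it has an $(\alpha,3/\kappa)$-witness.
\end{lemma}

\begin{proof}
Fix $b$. The pairs $(\sigma,t)=(pN+(1-p)P-P',\,p\beta(N))$ form a convex subset of $\ell_1(\Z)\times\mathbb R$, because they are linear images of the triples $(pN,(1-p)P,P')$. Each pair has $t\le1$, and has $t<\alpha$ or $\|\sigma\|_1>\kappa$. Hence
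\[
\min_{\|u\|_\infty\le1/\kappa}\big(t-\sigma[u]\big)=t-\|\sigma\|_1/\kappa\le\alpha .
\]
The ball of $\ell_\infty(\Z)$ is weak$^*$ compact, and the objective is affine and continuous in each argument. By Sion's minimax theorem, a single $u$ in the ball satisfies $t-\sigma[u]\le\alpha$ for all pairs. Every $\sigma$ has total mass zero, so we may add a constant to $u$ to make $\sup_{P'}P'[u]=\alpha$. Afterwards $\|u\|_\infty\le2/\kappa+1\le3/\kappa$. Taking the supremum over $P'$ gives $p\beta(N)\le pN[u]+(1-p)P[u]$. The cases $p=0$ and $p=1$ are the remaining conditions on $u_b=u$.
\end{proof}

\section{Witnesses Imply Noise Tolerance}

Fix an $(\alpha,B)$-witness and let $w(\x)=P_\x[u_{f(\x)}]$, so that $\beta(\x)\le w(\x)\le B$. The witness gives approximate access to the noiseless problem under the marginal reweighted by $w$. The case $w=\beta$ is the reweighting of \citet{CKMY20} and \citet{AGM20}.

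\begin{lemma}\label{lem:sim}
For every $\psi:\mathcal X\times\{\pm1\}\to[-1,1]$,
\[
\Big|\E_\D\Big[\sum_{b=\pm1}u_b(z)\psi(\x,b)\Big]-\E\big[w(\x)\psi(\x,f(\x))\big]\Big|\le\alpha .
\]
\end{lemma}

\begin{proof}
Condition on $\x$. The term $b=f(\x)$ has mean $w(\x)\psi(\x,f(\x))$. The other term has mean $P_\x[u_{-f(\x)}]\psi(\x,-f(\x))$, which is at most $\alpha$ in absolute value.
\end{proof}

It is not enough to run the given learner once on this distribution. The total weight may be as large as $B$, so we would need accuracy $\epsilon/B$. That forces a smaller tolerance, hence a smaller $\alpha$, hence a larger $B$. We avoid this circle by calling the learner only at accuracy $1/4$ and boosting with the capped weights of \citet{DW00}. The use of boosting to improve SQ tolerance goes back to \citet{AD98}. Let $\ell(i)=\min\{1,2^{-i}\}$.

\begin{algorithm}[ht]
\textbf{Input}: an SQ learner $\mathcal A$ with error $1/4$ and tolerance $\tau$; a witness; an accuracy $\epsilon$\\
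Set $H:=0$ and repeat the following steps.
\begin{enumerate}
\item For a query $\psi$, let $\widehat W(\psi)$ denote an estimate, to within $\epsilon\tau/8$, of\\ $\E_\D\big[\sum_bu_b(z)\,\ell(bH(\x))\,\psi(\x,b)\big]$.
\item Compute $\widehat M:=\widehat W(1)$. If $\widehat M\le3\epsilon/4$, \textbf{return} $\sign(H)$.
\item Run $\mathcal A$, answering each query $\psi$ with $\widehat W(\psi)/\widehat M$. Add its output to $H$.
\end{enumerate}
\caption{\textsc{LearningViaWitnesses}}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Suppose $\mathcal A$ learns a class $\mathcal C$ to error $1/4$ under every marginal with $q\ge1$ noiseless SQs of tolerance $\tau$. Let $\epsilon\in(0,1)$, and suppose $\F$ has an $(\alpha,B)$-witness with $\alpha\le\epsilon\tau/8$. On every instance with $f\in\mathcal C$, Algorithm~\ref{alg:main} calls $\mathcal A$ at most $16B/\epsilon$ times, makes $O(qB/\epsilon)$ SQs of tolerance $\epsilon\tau/(16B)$, and returns $h$ with $\err(h)\le\opt+\epsilon$. In particular, it succeeds with probability $1-\delta$ from $\poly(q,B,1/\tau,1/\epsilon,\log(1/\delta))$ examples.
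\end{theorem}

\begin{proof}
The functions in Step 1 are bounded by $2B$, which gives the stated tolerance. In a given round let $W(\psi)=\E[w\,\ell(fH)\,\psi(\x,f(\x))]$ and $M=W(1)$. Lemma~\ref{lem:sim} gives $|\widehat W(\psi)-W(\psi)|\le\epsilon\tau/4$.

If the algorithm does not stop, then $\widehat M>3\epsilon/4$ and $M\ge\epsilon/2$. Since $|W(\psi)|\le M$,
\[
\Big|\frac{\widehat W(\psi)}{\widehat M}-\frac{W(\psi)}M\Big|\le\frac{|\widehat W(\psi)-W(\psi)|+|\widehat M-M|}{\widehat M}\le\tau .
\]
So $\mathcal A$ receives valid answers for the marginal $w\,\ell(fH)\,\D_\x/M$, and its output has error at most $1/4$ there. Consider the nonnegative potential $\E[w\sum_{i\ge fH}\ell(i)]$, which starts at $2\E[w]\le2B$. The inner sum decreases by $\ell(fH)$ where the new hypothesis is right. It increases by $\ell(fH-1)\le2\ell(fH)$ where it is wrong. The potential therefore drops by at least $3M/4-M/2\ge\epsilon/8$, and there are at most $16B/\epsilon$ such rounds.

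When the algorithm stops, $M\le\epsilon$. Wherever $h=\sign(H)$ errs we have $\ell(fH)=1$, so
\begin{equation}\label{eq:weighted}
\E[w\,\one\{h\ne f\}]\le\epsilon .
\end{equation}
So far we have used only $0\le w\le B$ and Lemma~\ref{lem:sim}. As $w\ge\beta$, we conclude that $\exc(h)\le\epsilon$.
\end{proof}

\section{Noise Tolerance Implies Witnesses}

We now turn a confusion into a hard learning problem. As in \citet{Fel11}, \citet{CKMY20} and \citet{DK22}, we hide a set on which the target takes the other value by matching low-degree moments.

\begin{definition}
A \emph{gadget of order $K$} consists of a set $T\subseteq\{\pm1\}^m$, two $K$-wise uniform distributions $\mu,\nu$, and $\lambda\in(0,1]$, such that $\nu(T)=0$ and $\nu\ge\lambda\mu$ pointwise outside $T$. Its \emph{weight} is $\omega=\lambda\mu(T)$.
\end{definition}

\begin{lemma}\label{lem:hide}
Suppose $\F$ has an $(\alpha,\tau/3)$-confusion with sign $b$, and take a gadget of order $K$ and weight $\omega$. For a tuple $S$ of $m$ distinct coordinates of $\{\pm1\}^n$, let $f_S(\x)=b$ if $\x_S\in T$, and $f_S(\x)=-b$ otherwise. Assume that
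\begin{equation}\label{eq:cond}
(q+2)\Big(\frac{18\cdot2^m}{\tau^2}\Big(\frac mn\Big)^{K+1}+2e^{-\tau^22^{n-m}/18}\Big)\le\frac12 .
\end{equation}
Then for every algorithm making $q$ SQs of tolerance $\tau$, there are an instance with some target $f_S$ and valid answers for which the output has excess error at least $\omega\alpha-2\tau$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
\emph{The instances.} Define two nonnegative measures on $\{\pm1\}^m\times\Z$ by
\begin{align*}
J&=p\lambda\,\mu|_T\otimes N+\lambda\,\mu|_{T^c}\otimes P'+(1-p)(\nu-\lambda\mu|_{T^c})\otimes P,\\
J'&=p\lambda\,\mu\otimes N+(1-p)\,\nu\otimes P .
\end{align*}
Replacing $P'$ with $pN+(1-p)P$ turns $J$ into $J'$, so $\|J-J'\|_1\le\lambda\tau/3$. Both have mass $M=p\lambda+1-p\in[\lambda,1]$. Let $\D_S$ and $\D'_S$ draw $(\x_S,z)$ from $J/M$ and $J'/M$ respectively, with the other coordinates uniform and independent. Let $\D_0$ draw $\x$ uniformly and, independently, $z\sim Q=(p\lambda N+(1-p)P)/M$.

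Under $\D_S$, the law of $z$ given $\x$ is a finite mixture of members of $\F_{f_S(\x)}$. Choose $S$ uniformly. Then choose $P_\x$ from this mixture, independently for each $\x$, and keep the marginal of $\D_S$. This defines a random instance $\D$ with target $f_S$.

\emph{One query.} Fix $\Phi$. Each point has mass at most $2^{m-n}$. By Hoeffding's inequality, given $S$, we have $|\E_\D\Phi-\E_{\D_S}\Phi|\le\tau/3$ except with probability $2e^{-\tau^22^{n-m}/18}$. Moreover $|\E_{\D_S}\Phi-\E_{\D'_S}\Phi|\le\tau/3$.

To compare $\D'_S$ with $\D_0$, let $\phi(\x)=N[\Phi(\x,\cdot)]$, with Fourier coefficients $\hat\phi(I)$. Let $\mu_S$ be $\mu$ on the coordinates $S$ and uniform elsewhere. By $K$-wise uniformity and Cauchy--Schwarz,
\[
\big(\E_{\mu_S}\phi-\hat\phi(\emptyset)\big)^2\le2^m\sum_{I\subseteq S,\ |I|>K}\hat\phi(I)^2 .
\]
Since $\Pr[I\subseteq S]\le(m/n)^{|I|}$, Parseval's identity bounds the mean of the right side by $2^m(m/n)^{K+1}$. The same holds with $(\nu,P)$ in place of $(\mu,N)$, and $\E_{\D'_S}\Phi-\E_{\D_0}\Phi$ is a convex combination of the two differences. Apply Markov's inequality to each squared difference at level $\tau^2/9$. Altogether, $|\E_\D\Phi-\E_{\D_0}\Phi|\le\tau$ except with probability at most the second factor in \eqref{eq:cond}.

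\emph{The output.} Fix the coins of the algorithm and answer its queries with their means under $\D_0$. This determines $q$ queries and a hypothesis $h$, independently of $\D$. Let $\Phi_h=-by\,\one\{h(\x)=b\}$. By a union bound, with probability at least $1/2$ three things hold: all $q$ answers are valid for $\D$; the means of $\Phi_h$ under $\D$ and $\D_0$ differ by at most $\tau$; and the Hoeffding estimate holds for $by\,\one\{\x_S\in T\}$. By the last of these, the constant classifier $-b$ satisfies
\[
\exc(-b)=\E_\D[by\,\one\{\x_S\in T\}]\ge\frac{p\lambda\mu(T)\beta(N)}M-\frac\tau3\ge\omega\alpha-\frac\tau3 .
\]
Furthermore $\exc(h)-\exc(-b)=\E_\D\Phi_h\ge\Pr_{\D_0}[h(\x)=b]\,Q[-by]-\tau$, where
\[
Q[-by]\ge\frac\lambda M\big((1-p)\beta(P)-p\beta(N)\big)\ge\frac\lambda M\Big(\beta(P')-\frac\tau3\Big)\ge-\frac\tau3 .
\]
Hence $\exc(h)\ge\omega\alpha-2\tau$. Averaging over the coins gives one instance on which this happens with probability at least $1/2$, against the oracle that returns the mean under $\D_0$ whenever it is valid.
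\end{proof}

\begin{theorem}\label{thm:char}
For every feedback model $\F$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1)$ there is an $(\alpha,\poly(1/\alpha))$-witness.
\item[(ii)] Every SQ learnable class can be learned to error $\opt+\epsilon$, on all instances, with $\poly(d/\epsilon)$ SQs to the feedback oracle of tolerance $1/\poly(d/\epsilon)$.
\item[(iii)] The conclusion of (ii) holds for the class of conjunctions and disjunctions on $\{\pm1\}^d$.
\item[(iv)] For each sign $b$ and each $\epsilon$, a test that sees $\poly(1/\epsilon)$ reports, without the points $\x$, distinguishes with probability $2/3$ the instances with $f\equiv-b$ from those with $\exc(-b)\ge\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:reduction} shows that (i) implies (ii). Conjunctions and disjunctions are SQ learnable \citep{Kea98}, so (ii) implies (iii).

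Assume (iii), with $(d/\epsilon)^c$ queries of tolerance $(\epsilon/d)^c$ for an integer $c\ge1$. Let $m=6c+2$, let $T$ contain only the all-ones vector, and let $\mu$ be uniform. Let $\nu$ have density
\[
1-\Big(\prod_{i=1}^mx_i\Big)\cdot\frac1m\sum_{i=1}^mx_i
\]
with respect to $\mu$. Its nonconstant Fourier terms have degree $m-1$, so $\nu$ is $6c$-wise uniform. The density is $0$ on $T$, is $2$ at the opposite vertex, and is at least $2/m$ elsewhere. With $\lambda=2/m$ we get a gadget of order $6c$ and constant weight $\omega>0$. Each $f_S$ is a conjunction or the negation of one.

Take $d=n$, $\epsilon=1/n$, $q=n^{2c}$ and $\tau=n^{-2c}$. The left side of \eqref{eq:cond} is $O(1/n)$. For large $n$, a $(4/(\omega n),\tau/3)$-confusion would force excess error at least $4/n-2\tau>\epsilon$, so there is none. Lemma~\ref{lem:dual} gives a $(4/(\omega n),9n^{2c})$-witness for all large $n$, which proves (i).

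Given (i), take $\alpha=\epsilon/2$. The mean of $u_b$ is at most $\epsilon/2$ if $f\equiv-b$, and it is always at least $\exc(-b)$. This proves (iv). Finally, suppose the tests in (iv) use $n$ reports. An $(\epsilon,\kappa)$-confusion gives two instances on a finite domain that must be distinguished, with report laws $P'$ and $pN+(1-p)P$. Their $n$-fold products are within $n\kappa/2$ in total variation. So there is no $(\epsilon,1/(2n))$-confusion, and Lemma~\ref{lem:dual} gives (i).
\end{proof}

\section{Robust Learning of LTFs with Imperfect Feedback}

Theorem~\ref{thm:reduction} needs $\alpha$ below the tolerance of the learner, which shrinks with the dimension. For LTFs, a separating witness of any quality is useful. Fix a separating $(\alpha,B)$-witness. Define the \emph{score} of predicting $b$ as $s_b(z)=\alpha-u_{-b}(z)\in[-2B,2B]$, and let $\bar s_b(\x)=P_\x[s_b]$. If $b=f(\x)$, then $0\le\bar s_b(\x)\le\alpha$. Otherwise $\bar s_b(\x)\le\min\{0,\alpha-\beta(\x)\}$. In both cases,
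\begin{equation}\label{eq:score}
b\,f(\x)\,\bar s_b(\x)\ge0\qquad\text{and}\qquad\beta(\x)\one\{b\ne f(\x)\}\le\alpha-\bar s_b(\x).
\end{equation}
By the second inequality, a nonnegative average score certifies excess error at most $\alpha$. By the first, a negative average score yields a direction of progress. Around these two facts we use known methods: the modified perceptron of \citet{BFKV98}, the covering by regions of \citet{DGT19} and \citet{DKT21}, and the inverse margin weights of \citet{CKMY20} and \citet{CKST24}.

Let the points be integer vectors of bit complexity $L$. After appending a constant coordinate and perturbing the threshold, we may assume $f(\x)\ip{\mathbf w^*}\x>0$ for all of these finitely many points.

\begin{lemma}\label{lem:region}
In time $\poly(d,L,B,1/\epsilon,\log(1/\delta))$ one can find, with probability $1-\delta$, an efficiently testable region $R$ and an LTF $h$ such that $\Pr[\x\in R]\ge1/(8d)$ and $\E[\beta\,\one\{h\ne f\}\mid\x\in R]\le\alpha+\epsilon$.
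\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:forster} to a sample, and let $\theta=1/(2\sqrt d)$. For nonzero $v\in V$ define
\[
R_v=\{\x\in V:|\ip v{\tilde\x}|\ge\theta\|v\|\},\qquad h_v(\x)=\sign\ip v{\tilde\x}.
\]
Among the sample points in $V$, at least a fraction $1/(2\dim V)-\theta^2\ge1/(4\dim V)$ lie in $R_v$. So $R_v$ has empirical mass at least $1/(4d)$. Each $R_v$ is the intersection of a subspace with a set given by one quadratic inequality, and such sets have VC dimension $O(d^2)$. With a sample of size $\poly(d,\log(1/\delta))$, we therefore have $\Pr[R_v]\ge1/(8d)$ for all $v$, with probability $1-\delta/2$.

There is a unit vector $v^*\in V$ with $f(\x)\ip{v^*}{\tilde\x}>0$ for all points $\x\in V$ of the domain. Put
\[
g(v)=\E\Big[\one\{\x\in R_v\}\,s_{h_v(\x)}(z)\,\frac{\|v\|\,\tilde\x}{\ip v{\tilde\x}}\Big].
\]
The integrand has norm at most $G=2B/\theta$. The first inequality in \eqref{eq:score} gives $\ip{v^*}{g(v)}\ge0$. Also $\ip v{g(v)}=\|v\|\E[\one_{R_v}\bar s_{h_v}]$.

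Set $\zeta=\epsilon/(16d)$, $\lambda=\zeta\theta/G^2$ and $n_0=\lceil1/(\lambda\zeta\theta)\rceil$. Starting from each vector of an orthonormal basis of $V$, and from its negative, repeat the following at most $n_0$ times, abandoning the run if $v=0$. Compute a fresh empirical mean $\hat g$ within $\min\{\zeta,\theta/(\lambda n_0)\}$ of $g(v)$; note that $\|\hat g\|\le G$. If $\ip v{\hat g}\ge-\zeta\|v\|$, output $(R_v,h_v)$. Otherwise replace $v$ with $v+\lambda\hat g$. Polynomially many examples make all estimates accurate with probability $1-\delta/2$.

Any output satisfies $\E[\one_{R_v}\bar s_{h_v}]\ge-2\zeta\ge-\epsilon\Pr[R_v]$, so it is correct by the second inequality in \eqref{eq:score}. It remains to see that there is an output. Some starting vector has $\ip{v^*}v\ge1/\sqrt d=2\theta$. Each update lowers $\ip{v^*}v$ by at most $\theta/n_0$, so $\|v\|\ge\theta$ throughout that run. Each update also lowers $\|v\|^2$ by at least $2\lambda\zeta\theta-\lambda^2G^2=\lambda\zeta\theta$. After $n_0$ updates we would have $\|v\|^2\le0$, a contradiction.
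\end{proof}

\begin{theorem}\label{thm:ltf}
Given a separating $(\alpha,B)$-witness, LTFs can be learned under every marginal to error $\opt+\alpha+\epsilon$, with probability $1-\delta$, in time $\poly(d,L,B,1/\epsilon,\log(1/\delta))$. Suppose moreover that the target has margin $\rho$, meaning that $\|\x\|\le1=\|\mathbf w^*\|$ and $f(\x)\ip{\mathbf w^*}\x\ge\rho$. Then an LTF with this error can be found by an SQ algorithm whose time and inverse tolerance are $\poly(d,B,1/\rho,1/\epsilon)$.
\end{theorem}

\begin{proof}
Conditioning on a set of points preserves the feedback model. Apply Lemma~\ref{lem:region} to the points not yet covered, by rejection sampling, and predict with $h$ on the newly covered part. Repeat until the uncovered mass, estimated to within $\epsilon/4$, appears to be at most $3\epsilon/4$. This takes $O(d\log(2/\epsilon))$ stages, each on a set of mass at least $\epsilon/2$. The covered points contribute at most $\alpha+\epsilon$ to the excess error, and the rest contribute at most $\epsilon$. Rescaling $\epsilon$ and $\delta$ proves the first claim.

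For the second we follow \citet{CKST24}. For $\|v\|\le1$ let $h(\x)=\sign\ip v\x$ and
\[
g(v)=\E\Big[\frac{s_{h(\x)}(z)\,h(\x)\,\x}{|\ip v\x|+\rho}\Big],\qquad\text{so that}\qquad
\ip{\mathbf w^*-v}{g(v)}=\E\Big[\bar s_h\cdot\frac{h(\x)\ip{\mathbf w^*}\x-|\ip v\x|}{|\ip v\x|+\rho}\Big].
\]
Where $h=f$, the score is nonnegative and the last fraction is at least $-1$. Elsewhere the score is nonpositive and the fraction is at most $-1$. Hence $\ip{\mathbf w^*-v}{g(v)}\ge-\E[\bar s_h]\ge\exc(h)-\alpha$.

Estimate $g(v)$ to within $\epsilon/8$, with one SQ per coordinate, and run projected gradient ascent on the unit ball. After $n$ steps its average regret is $O(B/(\rho\sqrt n))$ \citep{Zin03}. So within $O(B^2/(\rho\epsilon)^2)$ steps some iterate has excess error at most $\alpha+\epsilon/2$. Estimate the error of each iterate to within $\epsilon/4$ and return the best.
\end{proof}

For a matching lower bound we need gadgets of weight close to $1$. The idea of slightly displacing the central part of a discretized Gaussian is due to \citet{NT22}. We carry it out on the cube, with exact moments. A \emph{slice} is a set on which $\sum_ix_i$ is constant.

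\begin{lemma}\label{lem:gadget}
For every $K\ge1$ and $\delta\in(0,1)$ there is a gadget of order $K$ and weight at least $1-\delta$ in which $T$ is a union of $r\le4\sqrt{K/\delta}$ slices.
\end{lemma}

\begin{proof}
Take the Gauss--Hermite quadrature with $K+1$ nodes. Its weights are positive and it reproduces the standard Gaussian moments up to degree $2K+1$. The nodes are the zeros of a solution of $g''+(K+\frac32-\frac{t^2}4)g=0$, so by Sturm comparison they are at least $\pi/\sqrt{K+3/2}$ apart. Call a node \emph{central} if its absolute value is at most $2/\sqrt\delta$. There are at most $4\sqrt{K/\delta}$ central nodes, and by Chebyshev's inequality their total weight is at least $1-\delta/4$.

On $\{\pm1\}^m$, the statistic $t=\sum_ix_i/\sqrt m$ takes values in a grid of spacing $2/\sqrt m$. The $j$-th elementary symmetric polynomial of $\x$ is a polynomial of degree $j$ in $t$. So a permutation-invariant distribution is $K$-wise uniform if it gives $t$ the same moments of degrees $0,\dots,K$ as the uniform distribution does. These moments tend to the Gaussian ones as $m\to\infty$.

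For $\mu$, round each node to the grid. For $\nu$, do the same and then move each central node one grid step to the right. In each case solve the Vandermonde system for the $K+1$ weights that give the required moments, and spread each weight uniformly over its slice. Both solutions tend to the quadrature weights as $m\to\infty$, so they are positive for large $m$. Let $T$ be the union of the central slices of $\mu$, and let $\lambda=1-\delta/2$. For large $m$ we have $\nu(T)=0$, $\nu\ge\lambda\mu$ outside $T$, and $\mu(T)\ge1-\delta/2$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\F$ be a feedback model.
\begin{enumerate}
\item[(a)] Fix $0\le\alpha<\Delta(\F)$ and $c\ge1$. For infinitely many $d$, no algorithm making $d^c$ SQs of tolerance $d^{-c}$ learns LTFs on $\{\pm1\}^d$ to error $\opt+\alpha$, even if the normalized margin is $\Omega(1/\sqrt d)$.
\item[(b)] If all flipping probabilities in $\F$ are at most $1/3$, then for every fixed $\epsilon>0$ LTFs can be learned under every marginal to error $\opt+\Delta(\F)+\epsilon$ in polynomial time. For inverse polynomial margin, an efficient SQ algorithm does so.
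\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose $\alpha'<\Delta(\F)$ and $\delta>0$ with $(1-\delta)\alpha'>\alpha$. By Lemma~\ref{lem:dual}, there is an $(\alpha',\kappa)$-confusion for every $\kappa>0$. Take the gadget of Lemma~\ref{lem:gadget} with $K$ so large that $K\ge6cr$. Let its slices have coordinate sums $a_1,\dots,a_r$. The polynomial
\[
\prod_{j=1}^r\Big(\sum_{i\in S}x_i-a_j\Big)^2-1
\]
equals $-1$ if $\x_S\in T$ and is at least $3$ otherwise. Map $\x\in\{\pm1\}^n$ injectively to the vector of its $d\le(n+1)^{2r}$ multilinear monomials of degree at most $2r$. Each $f_S$ becomes an LTF whose weight vector has norm independent of $n$, so its margin is $\Omega(1/\sqrt d)$. With $q=d^c$ and $\tau=d^{-c}$, the left side of \eqref{eq:cond} is $O(n^{6cr-K-1})=O(1/n)$. For large $n$, Lemma~\ref{lem:hide} forces excess error at least $(1-\delta)\alpha'-2\tau>\alpha$.

For (b), the label itself gives a $(1/3,1)$-witness. So there is an $(\alpha,B)$-witness with $\alpha\le\min\{1/3,\Delta(\F)+\epsilon/2\}$, where $B$ depends only on $\F$ and $\epsilon$. It is separating because $\beta(P)\ge1/3\ge\alpha$ for every $P$ in the model. Now apply Theorem~\ref{thm:ltf} with accuracy $\epsilon/2$.
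\end{proof}

\section{Robust Learning with a Panel of Experts}

\begin{theorem}\label{thm:panel}
Let $\F$ be the $k$-panel with flipping probabilities in $[0,\gamma]$, where $0<\gamma\le1/2$, or, for $k=2j+1$, the model with one label and $j$ agreement bits. Then $\Delta(\F)=\Delta_k(\gamma)$, and $\F$ has a separating $(\Delta_k(\gamma),6^k)$-witness. Consequently, LTFs can be learned under every marginal to error $\opt+\Delta_k(\gamma)+\epsilon$ in time $\poly(d,L,2^k,1/\epsilon,\log(1/\delta))$, and Theorem~\ref{thm:threshold}(a) applies to every smaller excess error.
\end{theorem}

\begin{proof}
Fix $b$ and let $t=b\,P[y]$. It ranges over $[1-2\gamma,1]$ on $\F_b$ and over $[-1,-1+2\gamma]$ on $\F_{-b}$. The map $X(t)=(t+1-\gamma)/\gamma$ takes the second interval onto $[-1,1]$ and is at least $1$ on the first.

The report consists of independent signs: labels, with mean $bt$, and agreement bits, with mean $t^2$. So the mean of any function of the report is a polynomial in $t$ of degree at most $k$. Conversely, for $i\le k$ the monomial $t^i$ is the mean of a signed product of entries of the report.

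The mean $U(t)$ of the function $u_b$ in an $(\alpha,B)$-witness satisfies $0\le U\le\alpha$ on the second interval and $U(t)\ge t$ on the first. This rules out $\alpha=0$. A polynomial of degree at most $k$ that is bounded by $1$ in absolute value on $[-1,1]$ is at most $\ch_k$ on $[1,\infty)$. Applied to $2U/\alpha-1$, this gives $2t/\alpha-1\le\ch_k(X(t))$ on the first interval. Hence $\alpha\ge\Delta_k(\gamma)$.

For the converse take
\[
U(t)=\tfrac12\Delta_k(\gamma)\big(1+\ch_k(X(t))\big).
\]
It lies in $[0,\Delta_k(\gamma)]$ on the second interval, and is at least $\max\{t,\Delta_k(\gamma)\}$ on the first. Replacing each monomial by the corresponding product gives a separating witness.

To bound its norm, note that all roots of $\ch_k(X(t))$ are negative reals. So $U$ has nonnegative coefficients, and $|u_b|\le U(1)$. A maximizer $t^*$ in \eqref{eq:Dk} has $U(t^*)=t^*\le1$. Since $X^k\le\ch_k(X)\le2^{k-1}X^k$ for $X\ge1$,
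\[
U(1)\le\frac{U(1)}{U(t^*)}\le\Big(\frac{2X(1)}{X(1-2\gamma)}\Big)^k=\Big(\frac{2(2-\gamma)}{2-3\gamma}\Big)^k\le6^k .
\]
The running time now follows from Theorem~\ref{thm:ltf}.
\end{proof}

\paragraph{Explicit values.} For $k=1$ the maximum in \eqref{eq:Dk} is $\gamma$, at $t=1$. For $k=2$ it is $\gamma^2/(4-4\gamma)$, at $t=1-\gamma$. For $\gamma=1/2$, substituting $t=\sinh^2\theta$ gives $X(t)=\cosh2\theta$, and so
\[
\Delta_k(1/2)=\max_{0\le\sinh\theta\le1}\frac{\sinh^2\theta}{\cosh^2k\theta}\le\frac1{k^2}.
\]
Put $\theta=x/k$. Then $k\sinh(x/k)$ decreases to $x$, and is at most $2\sinh(x/2)=o(\cosh x)$ for $k\ge2$. Hence $k^2\Delta_k(1/2)\to\max_{x\ge0}(x/\cosh x)^2=0.439\ldots$. For $k=3$ we maximize $t/((1+t)(1+4t)^2)$, and get $(2\sqrt3-3)/9$ at $t=(\sqrt3-1)/4$.

\paragraph{Approximate rates.} Suppose the report is $(y,r)$, where an adversary chooses a rational $r=r(\x)$ with $|r-\eta(\x)|\le\xi$, for a rational $\xi\in(0,1/4]$. Then $\bar\beta=\max\{1-2r+2\xi,4\xi\}$ lies in $[\beta,\beta+4\xi]$, so $u_b=(\bar\beta+by)/2$ is a separating $(2\xi,2)$-witness. Always reporting $r=\xi$ embeds the $1$-panel with $\gamma=2\xi$. The optimal excess error for LTFs, in the sense of Theorem~\ref{thm:threshold}, is therefore exactly $2\xi$.

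\medskip
Finally we return to general classes.

\begin{corollary}\label{cor:bits}
Every SQ learnable class can be learned to error $\opt+\epsilon$ from one label per example together with
\begin{enumerate}
\item[(a)] $O(\log(d/\epsilon))$ agreement bits, in polynomial time, if $\eta(\x)\le\gamma$ for a fixed $\gamma<1/2$;
\item[(b)] $O(\log(d/\epsilon)/\sqrt\epsilon)$ agreement bits, in time $(d/\epsilon)^{O(1/\sqrt\epsilon)}$, for arbitrary $\eta(\x)\le1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\tau=1/\poly(d)$ be the tolerance at accuracy $1/4$, and let $\alpha=\epsilon\tau/8$. For (a), we have $\Delta_k(\gamma)\le2(\gamma/(2-3\gamma))^k\le\alpha$ for some odd $k=O(\log(1/\alpha))$. Combine Theorems~\ref{thm:panel} and~\ref{thm:reduction}.

For (b), let $k$ be the least odd integer above $\ln(4/\alpha)/\sqrt\epsilon$. Build $u_b$ as above from $U(t)=\frac\alpha2(1+\ch_k(1+2t))$. Then $|u_b|\le U(1)\le6^k$, $U\ge0$ on $[-1,1]$, and $U\le\alpha$ on $[-1,0]$. These properties suffice for \eqref{eq:weighted}. For $t=\sinh^2\theta\in[\epsilon,1]$ we have $\theta\ge\sqrt\epsilon/2$, so $U(t)=\alpha\cosh^2k\theta\ge\frac\alpha4e^{k\sqrt\epsilon}\ge1$. Hence $w\ge\beta-\epsilon$, and \eqref{eq:weighted} gives excess error at most $2\epsilon$. Rescale $\epsilon$.
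\end{proof}

\section{Concluding Remarks}

The exact flipping probabilities in the theorem of \citet{AGM20} can be replaced by any feedback that certifies the optimality of constant classifiers, and for SQ algorithms nothing weaker will do. For LTFs, the defect measures the loss incurred with weaker feedback. Two questions remain open. We do not know whether the defect is attainable for LTFs in every model with flipping probabilities above $1/3$, where a best witness need not be separating. We also do not know whether the $2^{O(k)}$ factor in Theorem~\ref{thm:panel} can be reduced.

\begin{thebibliography}{99}\small

\bibitem[Ahdritz et~al.(2025)]{AGGPW25} G.~Ahdritz, A.~Gollakota, P.~Gopalan, C.~Peale, and U.~Wieder. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808.

\bibitem[Anagnostides et~al.(2020)]{AGM20} I.~Anagnostides, T.~Gouleakis, and A.~Marashian. Robust learning under strong noise via SQs. arXiv:2010.09106.

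\bibitem[Aslam and Decatur(1998)]{AD98} J.~Aslam and S.~Decatur. General bounds on statistical query learning and PAC learning with noise via hypothesis boosting. \emph{Information and Computation}, 141:85--118.

\bibitem[Awasthi et~al.(2017)]{ABHM17} P.~Awasthi, A.~Blum, N.~Haghtalab, and Y.~Mansour. Efficient PAC learning from the crowd. In \emph{COLT}.

\bibitem[Berthon et~al.(2021)]{BHNLS21} A.~Berthon, B.~Han, G.~Niu, T.~Liu, and M.~Sugiyama. Confidence scores make instance-dependent label-noise learning possible. In \emph{ICML}.

\bibitem[Blum et~al.(1998)]{BFKV98} A.~Blum, A.~Frieze, R.~Kannan, and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 22:35--52.

\bibitem[Chandrasekaran et~al.(2024)]{CKST24} G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In \emph{NeurIPS}. arXiv:2501.09851.

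\bibitem[Chen et~al.(2020)]{CKMY20} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.

\bibitem[Diakonikolas et~al.(2019)]{DGT19} I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In \emph{NeurIPS}.

\bibitem[Diakonikolas and Kane(2022)]{DK22} I.~Diakonikolas and D.~Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{COLT}. arXiv:2012.09720.

\bibitem[Diakonikolas et~al.(2021)]{DKT21} I.~Diakonikolas, D.~Kane, and C.~Tzamos. Forster decomposition and learning halfspaces with noise. In \emph{NeurIPS}. arXiv:2107.05582.

\bibitem[Diakonikolas et~al.(2022)]{DKKTZ22} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. In \emph{STOC}. arXiv:2108.08767.

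\bibitem[Domingo and Watanabe(2000)]{DW00} C.~Domingo and O.~Watanabe. MadaBoost: a modification of AdaBoost. In \emph{COLT}.

\bibitem[Donoho and Liu(1991)]{DL91} D.~Donoho and R.~Liu. Geometrizing rates of convergence, II and III. \emph{Annals of Statistics}, 19(2).

\bibitem[Feldman(2011)]{Fel11} V.~Feldman. Distribution-independent evolvability of linear threshold functions. In \emph{COLT}.

\bibitem[Fotakis et~al.(2021)]{FKKT21} D.~Fotakis, A.~Kalavasis, V.~Kontonis, and C.~Tzamos. Efficient algorithms for learning from coarse labels. In \emph{COLT}.

\bibitem[Kearns(1998)]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6):983--1006.

\bibitem[Nasser and Tiegel(2022)]{NT22} R.~Nasser and S.~Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In \emph{COLT}. arXiv:2201.09818.

\bibitem[Ushio et~al.(2025)]{UIS25} R.~Ushio, T.~Ishida, and M.~Sugiyama. Practical estimation of the optimal classification error with soft labels and calibration. arXiv:2505.20761.

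\bibitem[van Rooyen and Williamson(2018)]{vRW18} B.~van Rooyen and R.~Williamson. A theory of learning with corrupted labels. \emph{JMLR}, 18(228):1--50.

\bibitem[Wang et~al.(2020)]{WNR20} K.~Wang, Q.~Ning, and D.~Roth. Learnability with indirect supervision signals. In \emph{NeurIPS}.

\bibitem[Zinkevich(2003)]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}.

\end{thebibliography}

\end{document}
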